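# Convergence of Believed-Regret Minimization to a Perfect Bayesian Equilibrium Is Undecidable in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

PBE-CFR, proposed by Konicki, Chakraborty, and Wellman, seeks a perfect Bayesian equilibrium (PBE) by running regret matching on belief-weighted utilities at every information set. It was claimed to converge in two-player zero-sum games at rate $T^{-1/2}$. We show that this guarantee is false, and that no computable rate holds even on the games where the algorithm does converge. We construct zero-sum games $G_1,G_2,\dots$ on one fixed tree, with payoffs in $[-1,1]$ and a common unique equilibrium, on which PBE-CFR simulates a counter machine. If the machine halts on input $n$, the algorithm converges on $G_n$. Otherwise its output has local regret at least $0.99$ for all sufficiently large $T$. Each player moves at most once and every information set is always reachable, so off-path beliefs play no role. Classical CFR solves all of these games at rate $O(T^{-1/2})$. Such a family exists, under simultaneous updates, for every local learning rule that is mean-based with a polynomial rate and favors the leader of two actions. This includes Hedge, optimistic Hedge, and fictitious play, but not regret matching$^+$.

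## 1 Introduction

Counterfactual Regret Minimization (CFR) [15] approximates a Nash equilibrium (NE) of a two-player zero-sum extensive-form game by placing a separate learner at each information set. It weights each learner's utilities by the probability that Nature and the opponent lead play to that set. Decisions that are rarely reached therefore count for little in its guarantee.

Refinements such as sequential equilibrium [11] and perfect Bayesian equilibrium (PBE) [4] demand more. Each decision must be optimal conditional on being reached, given the player's beliefs. This suggests removing the reach weights from CFR and giving each learner conditional utilities. Konicki, Chakraborty, and Wellman [10] develop this idea into the algorithm PBE-CFR, which minimizes what they call *believed regret*. Their Theorem 4.3 and Lemma 4.5 assert that, in two-player zero-sum games, its output after $T$ iterations has regret at most $\Delta|A(I)|/\sqrt T$ at each information set $I$. Here $\Delta$ is the payoff range and $A(I)$ is the action set. They suggest improving the algorithm with other variants of CFR.

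We ask what can be guaranteed for this approach. Conditioning divides a learner's utilities by a reach probability that changes during the run. It preserves the learner's ranking of its actions in each iteration, but it lets the opponent control how fast the learner accumulates evidence. We show that this control suffices to carry out arbitrary computations inside a zero-sum game.

### 1.1 Our Contributions

- We prove that convergence of PBE-CFR is undecidable for a one-parameter family of zero-sum games on a fixed tree (Theorem 4.1 and Corollary 4.2). When the algorithm fails on this family, its local regret eventually stays at or above $0.99$ and its output stays away from the unique NE. When it succeeds, the number of iterations it needs has no computable bound.
- We prove the same for every *admissible* local rule (Definition 2.1), on games that depend on the rule. The failure to approach an NE persists for the last iterate and for every averaging scheme in which the weight of each fixed iterate vanishes.
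- We identify a case in which a guarantee survives. If each player moves at most once and reach probabilities are positive and independent of play, PBE-CFR converges at rate $O(T^{-1/2})$ (Proposition 4.3). Our games depart from this case only in that one move is observed through a noisy signal.

### 1.2 Further Related Work

The closest earlier result is due to Andrade, Frongillo, and Piliouras [1], who prove that continuous-time replicator dynamics in general matrix games is Turing complete. They left the discrete-time case open. Hirota [9] has since constructed a fixed game in which discrete-time multiplicative weights has a noncomputable probability of converging to a designated strict equilibrium. These results concern ordinary payoff feedback. With that feedback, the averages of no-regret learners always approach equilibrium in two-player zero-sum games. Our result holds inside that class of games, and it covers the averages.

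We use several ideas from elsewhere. Mean-based learning was defined by Braverman et al. [6]. Cycles with geometrically growing phases go back to Shapley's example for fictitious play [14]. Asarin, Maler, and Pnueli [2] simulate machines by systems with piecewise-constant derivatives. Our timer is in the spirit of the slow instances of fictitious play found by Brandt, Fischer, and Harrenstein [5]. Games in which a follower observes the leader through noise were studied by Bagwell [3].

Our lower bound concerns the method, since sequential equilibria of two-player zero-sum games can be computed in polynomial time [12]. A different adaptation of CFR to refinements keeps the reach weights and perturbs the strategy space [7].

## 2 Technical Preliminaries

We write $r(I,\sigma)$ for the reach probability of information set $I$ under a behavioral strategy profile $\sigma$. The **regret** $\mathsf{Reg}(\sigma)$ is the sum of the players' gains from best responding to $\sigma$. All unmarked norms are maximum norms.

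A **one-move game** is a finite two-player zero-sum extensive-form game in which

- payoffs lie in $[-1,1]$;
- each player acts at most once on every path from the root;
- $r(I,\sigma)>0$ for every information set $I$ and every profile $\sigma$.

In such a game, Bayes' rule determines all beliefs from $\sigma$. The **believed utility** $v(I,a;\sigma)$ is the expected payoff to the owner of $I$ from choosing $a$, under these beliefs. The **local regret** at $I$ and the **worst-case local regret** are

$$R(I,\sigma)=\max_a v(I,a;\sigma)-\sum_a\sigma(a\mid I)\,v(I,a;\sigma),\qquad \mathsf{LocReg}(\sigma)=\max_I R(I,\sigma).$$

Neither $r(I,\sigma)$ nor $v(I,a;\sigma)$ depends on the strategy of the owner of $I$. Hence

$$\mathsf{Reg}(\sigma)=\sum_I r(I,\sigma)\,R(I,\sigma).\tag{1}$$

Thus $\sigma$ is an NE exactly when it is sequentially rational under its Bayesian beliefs. These beliefs are continuous in $\sigma$, so they are consistent in the sense of [11], and therefore in the weaker sense of [4]. In one-move games, then, NE, PBE, and sequential equilibrium select the same profiles.

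### 2.1 Believed-Regret Minimization

A **local rule** maps past utility vectors $v^1,\dots,v^{t-1}\in[-1,1]^{A}$ to a distribution $\sigma^t$ on a finite action set $A$. **Believed-regret minimization** runs one copy of a rule at each information set, updates all copies simultaneously, and supplies $v^t(a)=v(I,a;\sigma^t)$. After $T$ iterations it returns $\bar\sigma^T=\frac1T\sum_{t\le T}\sigma^t$ with its Bayesian beliefs. Following [10], the first iteration uses beliefs that are uniform over the nodes of each information set. Our proofs also hold if that iteration uses Bayes' rule.

PBE-CFR, as defined by the formulas in [10, Section 3], is the case of **regret matching** [8]. This rule plays actions in proportion to their positive cumulative regrets, and plays uniformly if there are none.

**Definition 2.1 (Admissible rule).** Let $W_t(a)=\sum_{t'<t}v^{t'}(a)$ and $v^0=0$. A rule is **admissible** if it has the following two properties.

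- **(A1) Mean-based with a polynomial rate.** There is $\alpha\in(0,1)$, and a constant $C$ for each number of actions, such that $W_t(b)-W_t(a)>Ct^{1-\alpha}$ implies $\sigma^t(a)\le Ct^{-\alpha}$.
- **(A2) Favors the leader of two actions.** If $A=\{a,b\}$ and $W_t(a)-W_t(b)\ge|v^{t-1}(a)-v^{t-1}(b)|$, then $\sigma^t(a)\ge1/2$.

**Lemma 2.2.** *Regret matching is admissible. So are fictitious play with uniform tie-breaking, and Hedge and optimistic Hedge with a uniform prior and learning rate $\kappa t^{-\beta}$, where $\kappa>0$ and $0\le\beta<1$.*

The proof of Lemma 4.5 in [10] takes the local regret of the output to be at most the average believed regret of the iterates. The next example shows why that step needs justification.

**Example 2.3.** Player 1 chooses $a$ or $b$. Player 2 receives a signal with probability $0.9$ after $a$ and $0.1$ after $b$, and may then accept a bet. Accepting pays her $1$ after $a$ and $-1$ after $b$. All other outcomes pay $0$. Suppose that player 1 alternates between his actions and player 2 always declines. Her cumulative believed regret is zero at every even $T$. Under the average profile, however, her belief in $a$ is $0.9$ and her local regret is $0.8$.

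This sequence is not a run of the algorithm. We now build games whose actual runs we can control.

## 3 Games That Simulate a Counter Machine

In the main part of the game, player 1 acts, Nature sends a noisy signal, and player 2 responds *on* or *off*. Player 1's current action tracks the machine's position in its program. The counters are stored in small differences between the cumulative responses of player 2 to pairs of signals.

The construction has three parameters, chosen in this order: a small rational $\varepsilon$, a small rational $\eta$, and a large odd integer $L$. None depends on the input $n\ge1$.

### 3.1 The Stage Graph

Every recursively enumerable set is the set of inputs on which some counter machine halts [13]. Such a machine has $r\ge1$ nonnegative counters, which it can increment, decrement when positive, and test for zero. The first counter holds the input and the others start at zero.

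Represent the counters by $c=(c_0,\dots,c_r)$, where $c_0=1$ and $c_j$ is one more than counter $j$. Every instruction can be put in the following form: find the sign of $\langle w,c\rangle$, and then, according to that sign, add a vector $\Delta\in\{-1,0,1\}^{r+1}$ with $\Delta_0=0$ and either jump or halt. A zero test uses $\langle w,c\rangle=c_j/3-c_0/2$. An increment uses any zero test, with two identical branches.

We start from $c=\mathbf 1$ and prepend one instruction that writes the input. Its test is

$$\langle w,c\rangle=\omega c_1-c_0/2,\qquad \omega=1/(2n+1).$$

It increments $c_1$ and repeats while the sign is negative, so it exits with $c_1=n+1$.

The **stage graph** is a directed graph whose vertices we call stages. It has a **start** stage, a **halt** stage, and one **test** stage per instruction. One edge leads from the start to the test stage of the input instruction.

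Each branch of each instruction gets its own path of $\ell=2r+6$ edges, from the instruction's test stage to the next test stage or to the halt. The path consists, in order, of

1. an unlabeled edge;
2. $r+1$ **load** edges;
3. an edge into a **sweep** stage and an edge out of it;
4. $r+1$ further load edges;
5. an unlabeled edge.

Interior stages other than the sweep are **plain**.

Put $\lambda=\varepsilon^{-\ell}/4$, and associate with the branch the matrix $M$ given by $Mc=\lambda(c+c_0\Delta)$. A load edge has a label $(j,\gamma)$, and $j$ runs through $0,\dots,r$ in each group. The vector $\gamma$ is column $j$ of $\frac12(M-\mathrm{Id})$ in the first group and column $j$ of $\frac12(M^{-1}-\mathrm{Id})$ in the second.

### 3.2 The Core Game

Player 1's action set $A$ consists of a **main** action for each stage (also denoted by that stage), a **twin** action for each test stage, and a **bridge** action for each load edge.

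Player 2 has one information set for each of the following signals:

- a **relay** for each edge, also denoted by that edge;
- two **registers** $j^+,j^-$ for each $j=0,\dots,r$;
- two **witnesses**, one for test stages and one for sweep stages;
- a **hold** signal $\star$.

Registers and witnesses together are called **gauges**. Let $N$ be the number of signals, and let $D=6(4N+2)$.

We specify two tables. Up to scaling, $F(a,i)$ will be player 2's believed advantage of *on* at signal $i$ when player 1 plays $a$. Likewise, $B(a,i)$ will be the contribution of that response to player 1's utility for $a$. For the main action of stage $m$, the entries are as follows.

| Signal $i$ | Case | $F(m,i)$ | $B(m,i)$ |
|---|---|---|---|
| relay | its edge leaves $m$ | $\varepsilon$ | $-1/3$ |
| relay | its edge enters $m$ | $-\varepsilon^3$ | $5/3$ |
| relay | otherwise | $-1$ | $2/3$ |
| register | $m$ is a sweep | $1$ | $-\varepsilon$ |
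| register | otherwise | $-1$ | $\varepsilon$ |
| witness | $m$ is of its kind | $1$ | $-\varepsilon$ |
| witness | otherwise | $-1$ | $\varepsilon^{2\ell+1}$ |
| $\star$ | $m$ is the start | unused | $D$ |
| $\star$ | otherwise | unused | $0$ |

There is one exception. At a test stage, the outgoing relay of the positive branch has $F=\varepsilon^2$.

A twin has the same $F$-row as its main action, except that the entries $\varepsilon$ and $\varepsilon^2$ of the two outgoing relays are exchanged. A bridge $a$ with label $(j,\gamma)$ has $F=-1$ at all relays and witnesses, and

$$F(a,k^\pm)=-1-\frac{\|\gamma\|}{4\varepsilon}\pm\frac{\gamma_k}{4\varepsilon}\qquad(k=0,\dots,r).$$

To obtain the $B$-row of a twin or bridge $a$, begin with a base row and a vector $w_a$.

- For a twin, the base row is that of its main action, and $w_a$ is the instruction's test vector.
- For a bridge with label $(j,\gamma)$, the base row is the average of the rows of its two endpoints, and $w_a$ is half the $j$th unit vector.

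Then add $\pm\varepsilon w_{a,k}$ at each register $k^\pm$, and add $\varepsilon\eta\langle w_a,\mathbf 1\rangle$ at $\star$.

We have $\|w_a\|\le1/2$, and both endpoints of a bridge are plain. It follows that $F(a,i)$ and $B(a,i)$ are nonzero and of opposite signs for all $a$ and all $i\ne\star$. This sign condition is all that a zero-sum realization requires, as we now show.

Let $\hat F(a,i)=F(a,i)/\|F(\cdot,i)\|$. After action $a$, Nature does one of the following.

- With probability $\pi(i\mid a)=\zeta|B(a,i)|/|\hat F(a,i)|$, it sends signal $i\ne\star$. Player 2 receives $\hat F(a,i)$ for *on* and $0$ for *off*.
- With probability $1/4$, it sends $\star$. Player 1 receives $4\zeta B(a,\star)$ if the response is *on* and $0$ otherwise.
- With probability $1/4$, it ends the game. Player 1 receives $4\zeta\varepsilon$ if $a$ is the halt action and $0$ otherwise.
- With the remaining probability, it ends the game with payoff $0$.

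Here $\zeta>0$ is a rational small enough that $\sum_{i\ne\star}\pi(i\mid a)\le1/4$ and all payoffs lie in $[-1,1]$, for all $n$ and all $\eta\le1$.

Let $x_i$ be the probability of *on* at signal $i$. Player 1's believed utility for $a$, and player 2's believed advantage of *on* at $i\ne\star$, are respectively

$$\zeta\Big(\sum_iB(a,i)x_i+\varepsilon\,\mathbb 1[a=\text{halt}]\Big)\qquad\text{and}\qquad\frac{\sum_a\sigma(a)\pi(i\mid a)\hat F(a,i)}{\sum_a\sigma(a)\pi(i\mid a)}.\tag{2}$$

### 3.3 The Timer

Condition (A1) says nothing about early iterations. We therefore add a timer that holds player 1 at the start for a long time.

There are **switches** $0,\dots,L$, each an information set with actions *on* ($1$) and *off* ($0$). Player 1 owns the even switches and player 2 the odd ones. Switch $L$ and the hold signal $\star$ are the same information set.

In **scenario** $i\ge1$, switches $i-1$ and $i$ are set. Player 1 moves first and is not observed. If the settings are $z_{i-1}$ and $z_i$, the owner of switch $i$ receives $z_i(z_{i-1}-1/50)$. In scenario $0$, only switch $0$ is set, and the same formula applies with $z_{-1}=0$.

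At the root of $G_n$, Nature chooses uniformly from a list containing one copy of the core game and $|A|\,400^{L+1-i}$ copies of each scenario $i=0,\dots,L$. All nodes of a given switch form a single information set. This completes the definition of $G_n$.

## 4 Theoretical Results

**Theorem 4.1.** *Fix an admissible rule and a recursively enumerable set $K$ of positive integers. There are one-move games $G_1,G_2,\dots$ for which the following hold under believed-regret minimization with that rule.*

1. *The games have the same tree and information sets. Their chance probabilities and payoffs are affine functions of $1/(2n+1)$ with rational coefficients. Reach probabilities of information sets are bounded below by a positive constant, uniformly over $n$ and over profiles.*
2. *The games have the same unique NE $\sigma^\circ$, which is pure and strict. With its Bayesian beliefs it is the unique PBE.*
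3. *If $n\in K$, then $\sigma^t\to\sigma^\circ$, and hence $\mathsf{LocReg}(\bar\sigma^T)\to0$.*
4. *If $n\notin K$, then $\mathsf{LocReg}(\bar\sigma^T)\ge0.99$ for all sufficiently large $T$. Moreover, an action that has probability $1$ under $\sigma^\circ$ has probability tending to $0$ under $\sigma^t$.*

In case 4, that action also has vanishing probability in every weighted average of the iterates in which the weight of each fixed iterate tends to zero. By uniqueness of the NE and compactness, $\mathsf{Reg}$ is eventually bounded away from zero along all such averages.

**Corollary 4.2.** *For every admissible rule, and in particular for PBE-CFR, there is a family as in Theorem 4.1 on which it is undecidable whether $\mathsf{LocReg}(\bar\sigma^T)\to0$. Furthermore, there is no computable function $T^*$ such that, whenever the algorithm converges on $G_n$, we have $\mathsf{LocReg}(\bar\sigma^T)\le1/2$ for all $T\ge T^*(n)$.*

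The next statement locates the cause of the failure in the division by changing reach probabilities.

**Proposition 4.3.** *Consider a one-move game whose information sets always have reach probability at least $\rho$. The output of classical CFR has worst-case local regret $O(1/(\rho\sqrt T))$, with a constant that depends only on the tree and its information sets. The same holds for PBE-CFR if no $r(I,\sigma)$ depends on $\sigma$.*

In particular, CFR converges to the PBE of $G_n$ at rate $O(T^{-1/2})$, uniformly in $n$.

We prove Theorem 4.1 through five lemmas, using the games of Section 3 for a machine that halts exactly on $K$. All proofs are in Appendix A. Constants in $O(\cdot)$ depend only on the machine. Constants in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$ and the rule, but never on $n$, $\eta$, or $L$. Throughout, $\varepsilon$ is small enough in terms of the machine and $\alpha$.

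**Lemma 4.4 (Timer).** *At every switch, the probability of on tends to $0$. If $L$ is large enough, there is a time $\tau_\star\ge10^L$ such that $x^t_\star\ge1/2$ for $t\le\tau_\star$, and $x^t_\star\le Ct^{-\alpha}$ for $t\ge3\tau_\star$.*

To describe the core, let $Y_i(t)=\sum_{t'<t}x_i^{t'}$. Define the **score** $Q_a(t)$ as the cumulative believed utility of $a$ before iteration $t$, divided by $\zeta$. For $i\ne\star$, define the score $S_i(t)$ as the cumulative believed advantage of *on*, multiplied by $\|F(\cdot,i)\|$. The memory of the simulation consists of two vectors $y$ and $s$:

$$y_j=Y_{j^+}-Y_{j^-}+\eta Y_\star,\qquad s_j=S_{j^+}-S_{j^-}.$$

By (2), after subtracting a term common to all actions,

$$\begin{aligned}
Q_m&=\sum_{e\text{ into }m}Y_e-\sum_{e\text{ out of }m}Y_e+DY_\star\mathbb 1[m=\text{start}]+Z_m,\\
Q_a&=Q_m+\varepsilon\langle w,y\rangle&&\text{for the twin of }m\text{, with test }w,\\
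Q_a&=\tfrac12(Q_m+Q_{m'})+\tfrac12\varepsilon y_j&&\text{for the bridge on }(m,m')\text{, with label }(j,\gamma).
\end{aligned}\tag{3}$$

The term $Z_m$ comes from the gauges and the halting bonus. It changes by $O(\varepsilon)$ per iteration and is the same for all plain stages.

Let $\nu(t)=C't^{1-\alpha}$, where $C'=O_\varepsilon(1)$ is at least $1$ and large enough for (A1) to apply to these rescaled scores. We use the following terms.

- An action **trails** if its score is more than $\nu(t)$ below the largest.
- Player 1 is **at** $a$ if all other actions trail. He is **in stage** $m$ if all actions other than $m$ and its twin trail.
- Signal $i$ is **on** if $S_i>\nu(t)$ and **off** if $S_i<-\nu(t)$.

**Definition 4.5 (Checkpoint).** A time $\tau\ge3\tau_\star$ is a **checkpoint** for an edge $e$ entering stage $m$ if, at time $\tau$,

- **(C1)** $Q_m$ exceeds the score of every other main action by at least $\tau/2$;
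- **(C2)** $\varepsilon\tau/10\le S_e\le\varepsilon\tau$, and every other relay has score at most $-\tau/4$;
- **(C3)** $\tau/4\le F(m,i)S_i\le2\tau$ for every gauge $i$.

**Lemma 4.6 (One edge).** *There is $\delta>0$, independent of $n,\eta,L$, with the following property. Let $\tau$ be a checkpoint at a stage $m$ other than the halt, with*

$$\|y(\tau)\|+\|s(\tau)\|+\nu(\tau)\le\delta\tau.\tag{4}$$

*If $m$ has test $w$, suppose also that $|\langle w,y(\tau)\rangle|\ge\nu(\tau)/\delta$. Let $f=(m,m')$ be the outgoing edge, selected at a test stage by the sign of $\langle w,y(\tau)\rangle$. Then there is a checkpoint $\tau'\in[\tau/\varepsilon,7\tau/\varepsilon]$ for $f$. Up to an error $O_\varepsilon(\nu(\tau))$, the memory changes as follows:*

- *a load edge with label $(j,\gamma)$ adds $\max(y_j,0)\gamma$ to $s$;*
- *an edge into or out of a sweep adds $s$ to $y$;*
- *any other edge changes nothing.*

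*Player 1 is in stage $m$ throughout $[\tau,2\tau]$. Throughout $[\tau,\tau']$, all main actions other than $m,m'$ trail, and every gauge with $F(m,i)=F(m',i)=-1$ is off.*

**Lemma 4.7 (Start).** *If $\eta$ is small enough and $L$ is then large enough, there is a checkpoint $\tau_0=\Theta(\tau_\star)$ for the edge leaving the start. At this checkpoint, $y=\eta H\mathbf 1+O_\varepsilon(\nu(\tau_0))$ and $s=O_\varepsilon(\nu(\tau_0))$, for some $H\in[\tau_\star/2,3\tau_\star]$.*

Each instruction multiplies the stored vector by $\lambda$. This factor is smaller than the growth of time, so the memory never disrupts the succession of stages. It is larger than the growth of $\nu$, so the relative errors are summable.

**Lemma 4.8 (Simulation).** *If $\eta$ is small enough and $L$ is then large enough, the following holds for every $n$. The run passes through checkpoints, all satisfying (4), along the path of the machine's computation. In particular, if the machine executes at least $k$ instructions, the run reaches a checkpoint $\tau_k\ge k$ at the test or halt stage that follows the first $k$ instructions.*

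**Lemma 4.9 (Regret while running).** *For such $\eta$ and large enough $L$, if the machine executes more than $k\ge1$ instructions, then $\mathsf{LocReg}(\bar\sigma^T)\ge0.99$ for all $T\in[\tau_1,\tau_k]$.*

## 5 Discussion

Believed-regret minimization with an admissible rule has no general convergence guarantee in two-player zero-sum games. In our games all beliefs are determined by Bayes' rule, and a player's own contribution to the reach of each of his information sets is $1$. Changing the treatment of off-path beliefs, or restoring CFR's reach-weighted average, would therefore leave the runs and outputs unchanged. Restoring the reach weights in the *utilities* does restore convergence.

The games are very large, and we have not tried to make them small. The bound $0.99$ is absolute, but the lower bound on $\mathsf{Reg}$ depends on the game. Our results do not contradict the experiments in [10]. They show that the local regret of an output must be measured, as it is in those experiments, because it cannot be inferred from the number of iterations.

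The proof relies on a learner's memory of its cumulative utilities. It does not cover regret matching$^+$, discounted rules, or alternating updates. Whether convergence is also undecidable for those variants remains open.

# Technical Appendices

## A Omitted Proofs

### A.1 Proof of Lemma 2.2

Let $R_t$ be the cumulative regret vector of regret matching before iteration $t$. Each instantaneous regret vector is orthogonal to $R_t^+$, which gives the standard bound $\|R_t^+\|_2\le2\sqrt{|A|t}$.

Orthogonality also gives $\langle R_t^+,R_{t+1}\rangle=\|R_t^+\|_2^2$. So once some regret is positive, some regret is positive at all later times. The first nonzero regret vector arises from uniform play, so its entries sum to zero and one of them is positive.

Now $R_t(b)-R_t(a)=W_t(b)-W_t(a)$. If this exceeds $2\sqrt{|A|t}$, then $R_t(a)<0$ and $R_t^+\ne0$, so $\sigma^t(a)=0$. This proves (A1) with $\alpha=1/2$. The same identity gives (A2).

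Fictitious play satisfies both conditions directly. Hedge and optimistic Hedge play in proportion to $\exp(\kappa t^{-\beta}W_t(a))$ and $\exp(\kappa t^{-\beta}(W_t(a)+v^{t-1}(a)))$, respectively, so (A2) holds. Take $\alpha=(1-\beta)/2$. An action that is behind in $W_t$ by more than $4t^{1-\alpha}$ has probability at most $\exp(-\kappa t^{\alpha})\le t^{-\alpha}/\kappa$. This gives (A1). ∎

### A.2 Proof of Lemma 4.4

Let $z_i^t$ be the probability of *on* at switch $i$, and let $g_i^t$ be its believed advantage, so $|g_i^t|\le1$. By (A2), $z_i^1=1/2$. The belief at switch $i$ puts mass at most $1/400$ outside scenario $i$. Within scenario $i$, it gives conditional advantage $z_{i-1}^t-1/50$. Both facts also hold for the uniform beliefs of the first iteration. Therefore

$$z_{i-1}^t-\tfrac1{40}\le g_i^t\le z_{i-1}^t-\tfrac3{200}.\tag{5}$$

Write $V_i(t)=\sum_{t'<t}g_i^{t'}$. If $z_{i-1}^t\to0$, then $V_i$ eventually decreases at a linear rate, and (A1) gives $z_i^t\to0$. By induction this holds for every $i$.

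Let $T_i$ be the number of initial iterations in which $z_i^t\ge1/2$. It is finite, and $T_0\ge1$. For $i\ge1$ and $t\le10T_{i-1}$, (5) gives

$$V_i(t)\ge\tfrac12\min(t-1,T_{i-1})-\tfrac{t-1}{40}\ge\tfrac{t-1}{40}.$$

Let $2\le t\le10T_{i-1}$. If $g_i^{t-1}\ge0$, then $V_i(t)=V_i(t-1)+g_i^{t-1}\ge g_i^{t-1}$. Otherwise $|g_i^{t-1}|\le1/40\le V_i(t)$. In both cases (A2) applies. Hence $T_i\ge10T_{i-1}$, and $T_L\ge10^L$.

Choose $t_0\ge1000$ with $Ct_0^{-\alpha}\le10^{-3}$. We prove by induction on $i$ that

$$t\ge4^it_0\ \text{ and }\ z_i^t<\tfrac12\quad\Longrightarrow\quad z_i^{t'}\le C(t')^{-\alpha}\ \text{ for all }t'\ge2t.$$

By (A2), the hypothesis gives $V_i(t)<1$. If $i\ge1$, then $z_{i-1}<1/2$ at some time in $[t/4,t/2]$, since otherwise $V_i(t)\ge(t/4-1)/2-t/40>1$. By the induction hypothesis, $z_{i-1}\le10^{-3}$ from time $t$ onward. This is trivially true for $i=0$ as well. By (5), for $t'\ge2t$,

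$$V_i(t')\le1-(t'-t)/100<-t'/1000\le-C(t')^{1-\alpha},$$

and (A1) completes the induction.

Finally, take $L$ with $10^L\ge4^Lt_0$, set $\tau_\star=T_L$, and apply the implication at $t=T_L+1$. ∎

### A.3 Proof of Lemma 4.6

**Error conventions.** By (A1) and (2), the following hold up to $O_\varepsilon(t^{-\alpha})$ in each iteration.

- An on signal has $x_i=1$ and an off signal has $x_i=0$. Also $x_\star=0$, by Lemma 4.4.
- If player 1 is at $a$, then $S_i$ increases by $F(a,i)$.
- If player 1 is in a test stage, then $S_i$ increases by a convex combination of the entries of its main and twin actions.

In every iteration, each score changes by $O_\varepsilon(1)$. Relay scores change by at most $1$, and action scores by $O(1)$.

Put $\nu=\nu(\tau)$ and $d=\|y(\tau)\|+\|s(\tau)\|+\nu$. All times below are at most $8\tau/\varepsilon$. The per-iteration errors thus sum to $O_\varepsilon(\nu)$, as does the effect of any $O_\varepsilon(\nu)$ exceptional iterations. We choose $\delta$ so small that every $O_\varepsilon(d)$ quantity below is less than $\varepsilon^3\tau$, and every per-iteration error is less than $\varepsilon^3/2$.

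In each phase we specify a configuration and check that the score changes it produces preserve it until the stated event. It then persists by induction on $t$.

Let $e=(m_0,m)$ be the edge of the checkpoint. The stages $m_0,m,m'$ are distinct, and $f$ is the only edge joining $m$ and $m'$. Let $a$ be the twin of $m$ if $m$ is a test stage with $\langle w,y(\tau)\rangle>0$, and let $a=m$ otherwise. In both cases $F(a,f)=\varepsilon$.

**Phase 1: waiting.** The configuration is that player 1 is at $a$, relay $e$ is on, all other relays are off, and each gauge is on or off according to the sign of $F(m,i)$. We check its parts.

- The two registers of each pair are in the same state, so $y$ moves by $O_\varepsilon(\nu)$. At a test stage, (3) and the assumed margin make the other action of $m$ trail.
- By (3), $Q_m$ gains on every other main action at rate at least $1-O(\varepsilon)$. By (C1) and (4), all actions of other stages and all bridges stay at least $\tau/5$ behind.
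- Gauge scores move away from zero. The score $S_e$ loses $O(\varepsilon^2\tau)$, and each relay other than $e,f$ gains at most $O(\varepsilon\tau)$. None of these changes state.

Meanwhile $S_f$ rises at rate $\varepsilon$ from a value in $[-\tau,-\tau/4]$. After a transition of $O_\varepsilon(\nu)$ iterations, it is on at a time

$$t_1=|S_f(\tau)|/\varepsilon+O(\tau).$$

At that time $Q_m-Q_{m'}=t_1+O(\tau)$, and every other main action is at least $t_1-O(\tau)$ behind $m$.

**Phase 2: catching up.** Now both $e$ and $f$ are on. Up to $O(\varepsilon)$, the rates in (3) are $1$ for $m'$, $-1$ for $m_0$, and $0$ for all other stages, including $m$. So all actions keep trailing except those of $m$ and $m'$ and a possible bridge on $f$.

By (3), there is $C_0=O_\varepsilon(1)$ such that player 1 is at $a$ while $Q_m-Q_{m'}>C_0d$, and is in stage $m'$ once $Q_{m'}-Q_m>C_0d$. Call the period between these events the **handover**.

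When the handover begins, the estimates of Phase 1 still apply and give $S_e\ge\varepsilon\tau/20$. Every other relay and every gauge has a score of magnitude at least $\tau/5$. No signal can therefore change state within $O_\varepsilon(d)$ iterations. Hence $Q_{m'}-Q_m$ keeps rising at rate $1+O(\varepsilon)$, and the handover ends within $O_\varepsilon(d)$ iterations.

Let $\theta$ be the first time at which $Q_{m'}\ge Q_m$, and set $\tau'=3\theta$. Then $\theta=2t_1+O(\tau)$, so

$$\frac{3\tau}{2\varepsilon}-O(\tau)\le\tau'\le\frac{6\tau}{\varepsilon}+O(\tau).$$

For small $\varepsilon$ this lies in the claimed interval.

**Phase 3: settling.** From the end of the handover until $\tau'$, the configuration is that player 1 is in stage $m'$, relay $f$ is on, and all relays other than $e,f$ are off. Whatever the state of $e$, the score $Q_{m'}$ gains on every other main action at rate at least $1-O(\varepsilon)$. Its lead at $\tau'$ is at least $2\theta(1-O(\varepsilon))$, which gives (C1).

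Throughout this phase,

$$S_f=\varepsilon t_1+O(\varepsilon\tau)=\varepsilon\tau'\left(\tfrac16+O(\varepsilon)\right).$$

Every other relay has rate $-1$ in at least one of the stages $m,m'$, and rate at most $\varepsilon$ in the other. A relay with positive rate in $m'$ enters this phase with score $-\theta+O(\tau)$ and gains only $O(\tau)$. So all relays that were off stay off. At $\tau'$, every relay other than $f$ has score at most $-\theta+O(\tau)\le-\tau'/4$. This gives (C2).

For a gauge,

$$S_i(\tau')=F(m,i)\theta+2F(m',i)\theta+O(\tau),$$

which gives (C3). A gauge changes state only if $F(m,i)\ne F(m',i)$, and then it does so at time $2\theta+O(\tau)$.

Before that time, $y$ has moved only by $O_\varepsilon(\nu)$. Afterwards $\|y\|=O_\varepsilon(d)$, by the computation below, while the lead of $m'$ exceeds $\theta/2$. So bridges and twins of other stages trail throughout the phase, as the configuration requires.

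**The change in $s$.** While player 1 is in any stage, the two registers of each pair have equal rates.

If $f$ has no bridge, consider the best score of stage $m'$ minus the best score of stage $m$. During the handover it equals $Q_{m'}-Q_m$ plus a constant, up to $O_\varepsilon(\nu)$. So player 1 is in one of the two stages in all but $O_\varepsilon(\nu)$ iterations, and $s$ changes by $O_\varepsilon(\nu)$.

If $f$ has label $(j,\gamma)$, then $m$ and $m'$ are plain, so $Z_m=Z_{m'}$. During the handover we thus have $Q_{m'}-Q_m=t-\theta+O_\varepsilon(\nu)$. The bridge leads the better of $m$ and $m'$ by

$$\tfrac12\big(\varepsilon y_j(\tau)-|t-\theta|\big)+O_\varepsilon(\nu).$$

Player 1 is therefore at the bridge for $2\varepsilon\max(y_j,0)+O_\varepsilon(\nu)$ iterations, and at $m$ or $m'$ in all but $O_\varepsilon(\nu)$ of the others. At the bridge, $s$ grows at rate $\gamma/(2\varepsilon)$. This gives the stated change.

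**The change in $y$.** The registers change state only when $m$ or $m'$ is a sweep. In that case $f$ has no bridge. In Phase 3, the scores of $j^+$ and $j^-$ then cross zero at a common rate $\pm1$, and they differ by $s_j+O_\varepsilon(\nu)$.

If the scores rise, $j^+$ turns on earlier by the signed amount $s_j+O_\varepsilon(\nu)$. If they fall, $j^+$ turns off later by that amount. Either way, $y_j$ gains $s_j+O_\varepsilon(\nu)$. On all other edges, $y$ changes by $O_\varepsilon(\nu)$.

The remaining assertions of the lemma are part of the configurations above. ∎

### A.4 Proof of Lemma 4.7

For $t\le3\tau_\star$, Lemma 4.4 gives $Y_\star(t)\ge(t-1)/6$. All entries of $B$ other than $D$ have magnitude at most $2$. So the start action leads every other action by at least

$$D(t-1)/6-(4N+1)(t-1)=t-1.$$

After $O_\varepsilon(1)$ iterations, player 1 is therefore at the start, and $S_i(t)=F(\text{start},i)\,t+O_\varepsilon(\nu(t))$. After $O_\varepsilon(1)$ more, the relay $f=(\text{start},m')$ is on, and all other relays and all gauges are off.

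Put $H=Y_\star(3\tau_\star)\in[\tau_\star/2,3\tau_\star]$. From time $3\tau_\star$ onward, $Y_\star=H+O_\varepsilon(\nu(t))$. While the configuration lasts,

$$y=\eta H\mathbf 1+O_\varepsilon(\nu(t)),\qquad s=O_\varepsilon(\nu(t)).$$

For large $L$, the scores of the main actions are, up to $O(\varepsilon t)$, equal to $DH-t$ for the start, $t$ for $m'$, and $0$ for the others. So $m'$ catches up at $\theta=(1+O(\varepsilon))DH/2$, when all other main actions are $(1-O(\varepsilon))\theta$ behind.

For small $\eta$ and large $L$, the quantity $\|y\|+\|s\|+\nu(\theta)$ is an arbitrarily small fraction of $\theta$. The handover and Phase 3 of A.3 now apply, with no relay $e$. Indeed, at the handover $S_f=\varepsilon\theta(1+O(\varepsilon))$, and every other relay and every gauge has score $-\theta(1+O(\varepsilon))$.

At $\tau_0=3\theta$ we get $S_f=\varepsilon\tau_0(1/3+O(\varepsilon))$, and the other checkpoint conditions follow as in A.3. The edge $f$ has no bridge and touches no sweep, so the estimates for $y$ and $s$ persist. ∎

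### A.5 Proof of Lemma 4.8

Let $c^k$ be the machine's vector after $k$ instructions, so $1\le c_j^k\le k+1$. Let $y^k,s^k,\nu_k$ be the values of $y,s,\nu$ at $\tau_k$, and put $\tilde c^k=y^k/y_0^k$.

Take $\varepsilon$ small enough that $\lambda\ge4$ and $(7/\varepsilon)^{\ell(1-\alpha)}\le\lambda/2$. For as long as Lemma 4.6 applies,

$$\tau_k\ge(4\lambda)^k\tau_0,\qquad\nu_k\le(\lambda/2)^k\nu_0.\tag{6}$$

For fixed $\eta$, the ratio $\nu_0/(\eta H)$ tends to $0$ as $L\to\infty$, uniformly in $n$. We maintain the following bounds, with a suitable $C_1=O_\varepsilon(1)$:

$$\|s^k\|\le C_1\nu_k,\qquad\tfrac12\le\frac{y_0^k}{\eta H\lambda^k}\le2,\qquad\|\tilde c^k-c^k\|\le\tfrac14.\tag{7}$$

Lemma 4.7 gives them for $k=0$. Suppose that they hold through step $k$ and that the machine has not halted.

**The test.** For a zero test, $\langle w,\tilde c^k\rangle$ has the correct sign and magnitude at least $1/12$.

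For the input test, we have $k\le n$ and $c_1^k=k+1$, and

$$\langle w,c^k\rangle=\frac{k+1/2-n}{2n+1}.$$

This has magnitude at least $1/(4k+6)$. Replacing $c^k$ by $\tilde c^k$ changes the numerator by at most $1/4$, which is at most half its magnitude.

In both cases $\langle w,y^k\rangle$ has the correct sign and magnitude at least $\eta H\lambda^k/(16k+24)$. By (6), for large $L$ this is at least $\nu_k/\delta$, for all $k$ simultaneously.

**The size condition.** Apply Lemma 4.6 to the $\ell$ edges of the branch in turn. Each edge acts on the memory with coefficients $O_\varepsilon(1)$. At each successive checkpoint, including the first and the last,

$$\|y\|+\|s\|+\nu=O_\varepsilon\big((k+2)\eta H\lambda^k+\nu_k\big).$$

By (6), this is at most $O_\varepsilon(\eta+\tau_\star^{-\alpha})\,\tau_k$. So (4) holds for small $\eta$ and large $L$, independently of $k$ and $n$.

**The update.** All identities in this paragraph hold up to $O_\varepsilon(\nu_k)$. The vector $y^k$ is positive by (7), so the first group of loads produces $s=s^k+\frac12(M-\mathrm{Id})y^k$. The two sweep edges then produce

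$$y=y^k+2s=My^k+2s^k.$$

Every entry of $My^k=\lambda y_0^k(\tilde c^k+\Delta)$ is at least $\frac34\lambda y_0^k$, so this $y$ is also positive for large $L$. The second group of loads leaves $y$ unchanged and produces

$$s^{k+1}=s^k+\tfrac12(M-\mathrm{Id})y^k+\tfrac12(M^{-1}-\mathrm{Id})(My^k+2s^k)=M^{-1}s^k.$$

**The errors.** Since $M^{-1}c=(c-c_0\Delta)/\lambda$, we have $\|M^{-1}\|\le1/2$. The first bound in (7) is thus preserved if $C_1$ is at least twice the error constant in the last identity.

Let $\xi=1/100$. By (6) and (7), for large $L$ we can write

$$y^0=\eta H(\mathbf 1+b),\qquad y^{k+1}=\lambda y_0^k(\tilde c^k+\Delta+b^k),$$

where $\|b\|\le\xi$ and $\|b^k\|\le\xi2^{-k}$. The relative errors in coordinate $0$ sum to at most $3\xi$, which gives the second bound in (7). Dividing by coordinate $0$ gives

$$\|\tilde c^0-c^0\|\le4\xi,\qquad\|\tilde c^{k+1}-\tilde c^k-\Delta\|\le2\xi2^{-k}(k+4).$$

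These errors sum to at most $24\xi<1/4$. This gives the third bound and completes the induction. ∎

### A.6 Proof of Lemma 4.9

List all the checkpoints supplied by Lemma 4.8 as $\tau^{(0)}<\tau^{(1)}<\cdots$, with stages $m^{(0)},m^{(1)},\dots$, so that $\tau_k=\tau^{(k\ell)}$. Choose $q\ge\ell$ with $\tau^{(q)}\le T<\tau^{(q+1)}$.

Test and sweep stages are at least four edges apart along the path. So one of these two kinds does not occur among $m^{(q-1)},m^{(q)},m^{(q+1)}$. Let $i$ be the witness of that kind.

By Lemma 4.6, $i$ is off from time $\tau^{(q-1)}\le\varepsilon T$ through time $T$. Its average probability of *on* is therefore at most $\varepsilon+O_\varepsilon(T^{-\alpha})$, which is at most $2\varepsilon$ for large $L$.

On the other hand, one of $m^{(q-\ell)},\dots,m^{(q-1)}$ is of this kind. Its checkpoint $\tau$ satisfies $(\varepsilon/7)^{\ell+1}T\le\tau\le T/2$, and player 1 is in that stage during $[\tau,2\tau]$. So $\bar\sigma^T$ gives total probability at least $\frac12(\varepsilon/7)^{\ell+1}$ to the actions with $F(a,i)=1$.

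Signal $i$ is $\varepsilon^{-2\ell}$ times as likely after these actions as after the others. The posterior probability of the others is thus at most

$$2\varepsilon^{2\ell}(7/\varepsilon)^{\ell+1}=O(\varepsilon).$$

The believed advantage of *on* under $\bar\sigma^T$ is then $1-O(\varepsilon)$. The local regret at $i$ is at least $(1-2\varepsilon)(1-O(\varepsilon))$, which exceeds $0.99$ for small $\varepsilon$. ∎

### A.7 Proof of Theorem 4.1

**Part 1.** The input enters only through $\omega\in(0,1/3]$, in the $B$-row of one twin. It does so affinely, and the register entries of that row stay between $\varepsilon/2$ and $3\varepsilon/2$. Every signal thus has probability bounded away from zero after every action. Every scenario has fixed positive probability.

**Part 2.** Let $\sigma^\circ$ play the halt action in the core and *off* everywhere else. Against this profile:

- only the halt action earns player 1 a positive payoff in the core;
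- *off* is strictly best at each signal $i\ne\star$, because $F(\text{halt},i)<0$;
- *off* is strictly best at each switch, by (5).

So $\sigma^\circ$ is a strict NE. Equilibria of a zero-sum game are interchangeable, so each player's strategy in any NE is a best response to the opponent's part of $\sigma^\circ$. Hence $\sigma^\circ$ is the only NE, and by Section 2 it gives the only PBE.

**Part 3.** If the machine halts, Lemma 4.8 gives a checkpoint $\tau$ satisfying (4), for an edge $e$ into the halt stage. At $\tau$, the halt action leads every other action by at least $\tau/4$. All gauges, and all relays other than $e$, have score at most $-\tau/4$.

While player 1 is at the halt action, every $S_i$ decreases at rate at least $\varepsilon^3/2$. The entry $B(a,e)$ is largest when $a$ is the halt action. So while the other signals are off, the halting bonus makes that action's lead grow at rate at least $\varepsilon/2$.

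All these margins remain at least $\varepsilon^3t/2$. This exceeds $\nu(t)\le\delta t$, since we may take $\delta<\varepsilon^3/2$. The configuration therefore persists forever, and $S_e$ also tends to $-\infty$ at a linear rate. By (A1) and Lemma 4.4, $\sigma^t\to\sigma^\circ$. Then $\bar\sigma^T\to\sigma^\circ$, and $\mathsf{LocReg}(\bar\sigma^T)\to0$ by continuity.

**Part 4.** If the machine never halts, Lemma 4.9 applies for every $k$, so $\mathsf{LocReg}(\bar\sigma^T)\ge0.99$ for all $T\ge\tau_1$. By Lemma 4.6, the halt action trails at all times after $\tau_0$. Its probability tends to $0$ by (A1). ∎

### A.8 Proof of Corollary 4.2

Take $K$ recursively enumerable but undecidable. The map $n\mapsto G_n$ is computable, because it is specified by finitely many rationals. Convergence holds exactly when $n\in K$, so it is undecidable.

Suppose that a function $T^*$ as in the statement exists. Given $n$, put $k=\max(1,T^*(n))$ and run the machine. If it executes more than $k$ instructions, Lemma 4.9 gives local regret at least $0.99$ at time $\tau_k\ge T^*(n)$. This forces $n\notin K$. We could thus decide $K$, a contradiction. ∎

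### A.9 Proof of Proposition 4.3

By (1), $\mathsf{LocReg}(\sigma)\le\mathsf{Reg}(\sigma)/\rho$. For payoffs in $[-1,1]$, the output of CFR satisfies $\mathsf{Reg}\le2|\mathcal I|\sqrt{A_{\max}/T}$, where $|\mathcal I|$ is the number of information sets and $A_{\max}$ is the largest number of actions [15]. This proves the first claim.

For the second, expected payoff in a one-move game is affine in each player's behavioral strategy. So $T\cdot\mathsf{Reg}(\bar\sigma^T)$ is the sum of the two players' cumulative external regrets. If $r(I,\sigma)=r(I)$ for all $\sigma$, this sum is

$$\sum_I r(I)\max_a\sum_{t\le T}\Big(v(I,a;\sigma^t)-\sum_b\sigma^t(b\mid I)\,v(I,b;\sigma^t)\Big).$$

Regret matching bounds each maximum by $2\sqrt{A_{\max}T}+4$, where the $4$ allows for the beliefs used in the first iteration. Hence $\mathsf{Reg}(\bar\sigma^T)=O(T^{-1/2})$, and the claim follows. ∎
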